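# How Much Noise Can a Preferential Latent Space Model Memorize? A Cube-Root Law for Text Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preferential latent space model for text networks gives each node one latent direction and one nonnegative preference per topic. With $n$ nodes and $K$ sparse topics, the $nK$ preferences can far outnumber the edges, so a parameter count suggests that the model could reproduce any such network. We determine how much it can reproduce when the network is pure noise with about $D$ edges at each node. Suppose $1\le D\le K$ and $\max\{K,D^2\}\le n^{1-\delta}$ for a fixed $\delta>0$. With unrestricted latent dimension, the largest number of edges fitted at any fixed precision is of exact order $n\min\{D,(KD)^{1/3}\}$. For unrestricted dimension we also find the precision–recall frontier up to constant factors, and the minimum negative log-likelihood per edge up to an additive constant. In dimension $d$, noise can be fitted almost perfectly if $D\ll\min\{\sqrt K,d/\log n\}$, while precision or recall must vanish if $D\gg\min\{\sqrt K,d\}$. The logarithmic gap is closed for binary positions and remains open for real ones.

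## 1 Introduction

Latent space models are a standard tool for network data (Hoff et al., 2002). Their multi-layer versions combine parameters shared by all layers with parameters that belong to one layer (Zhang, Xue and Zhu, 2020; MacDonald et al., 2022). In a text network the layers are topics extracted from documents, and they tend to be numerous and very sparse. For this setting, Zhang, Cai, Li, Niu and Zhang (2024) proposed the preferential latent space model (PLSM). The direction of each latent vector is shared, and its length, called a preference, is specific to the topic.

A fitted PLSM can have many more parameters than there are edges. The figures reported for the first Enron network in that paper correspond to roughly 1,300 edges and 6,150 nonzero preferences. The model nevertheless predicts well, and its authors suggest overfitting as a reason why a competitor does not. This raises a question: *how much of a network with no structure at all could the PLSM fit?* Fitting random data is a classical measure of capacity (Cover, 1965), but to our knowledge it has not been examined for this model.

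We consider $K$ independent Erdős–Rényi layers with total average degree about $D$, where $1\le D\le K$ and both $K$ and $D^2$ are polynomially smaller than $n$. A model with one free *angle* per node and topic memorizes such a network whenever $D\ll K$. One free *length* per node and topic is far weaker. Memorization stops at $D\asymp\sqrt K$, however large the latent dimension. Beyond that point, the fraction of edges that can be fitted at fixed precision is of order $(K/D^2)^{1/3}$. At $D=K$, for example, the $nK$ preferences store only about $nK^{2/3}$ edges.

Our contribution has two parts. For unrestricted dimension, we give matching upper and lower bounds for every budget of at least $n$ predictions, and we deduce the optimal value of the PLSM loss on noise. For restricted dimension, we bound the number of memorized edges by a multiple of $nd$ plus a remainder that is polynomially smaller than the dimension-free bound. The preferences can therefore store a constant fraction of the edges only if the shared positions have enough parameters to store the communicating pairs.

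Recent theory for multi-layer latent space models concerns estimation and inference under the model (Liu et al., 2026; Xie and Huang, 2026). Closer to our question is work on what embeddings can represent. Seshadhri et al. (2020) proved limitations of dot product models. Chanpuriya et al. (2020) showed that an asymmetric factorization of rank $2\Delta+1$ represents every graph of maximum degree $\Delta$. Bhattacharjee and Dasgupta (2019) obtained lower bounds for random graphs by counting sign patterns. Sharp capacity thresholds have also been found for linear associative memories (Barnfield et al., 2026). Sign-pattern counting charges for every parameter, so it says nothing about the PLSM when $D\le K$. Our bounds lie below the parameter count, and below the VC dimension.

Section 2 defines memorization and Section 3 constructs parameters that achieve it. Section 4 states the results and Section 5 discusses what remains open. All proofs are in the supplement.

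## 2 Memorization in the Preferential Latent Space Model

Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. We write $x\precsim y$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if also $y\precsim x$. Constants depend only on quantities declared fixed. Everything else may vary with $n$, and "whp" means with probability tending to one.

A *cell* $(ij,k)$ consists of an unordered pair of distinct nodes and a topic $k\in[K]$. The PLSM with parameter $\theta=(a,W,U)$ gives this cell the log odds
$$
\Lambda_{ij}^{(k)}=a_i+a_j+W_{ik}W_{jk}\,u_i^\top u_j, \tag{1}
$$
where $a_i\in\mathbb R$, $W_{ik}\ge0$, and $u_i$ is a unit vector in $\mathbb R^d$. We impose no bounds or sparsity on the parameters, so our upper bounds cover all constrained versions. Positions are *binary* if $u_i\in\{\pm d^{-1/2}\}^d$ for all $i$.

The noise network $Y$ contains each cell independently with probability $\rho=D/(nK)$. Its members are called edges. The set of predicted edges is
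$$
H(\theta)=\{(ij,k):\Lambda_{ij}^{(k)}>0\}.
$$
Any other cutoff can be absorbed into $a$. The precision of $H$ is $|H\cap Y|/|H|$ and its recall is $|H\cap Y|/|Y|$. The best in-sample precision–recall curve in dimension $d$ is described by
$$
M_d(L)=\max\{|H(\theta)\cap Y|:\ |H(\theta)|\le L\}.
$$

The next proposition shows why the number of parameters is not a sufficient guide.

**Proposition 1.**
*(a) If $d\ge2$, every set of cells whose pairs form a matching equals $H(\theta)$ for some $\theta$. In particular, the sets $H(\theta)$ have VC dimension at least $K\lfloor n/2\rfloor$.*

*(b) If $1\le D=o(K)$, the model $\Lambda_{ij}^{(k)}=a_i+a_j+\cos(\phi_{ik}-\phi_{jk})$ can fit $Y$ with no false predictions and with recall tending to one in probability.*

By part (a), all the preferences can be put to use on specially arranged data. By part (b), one parameter per node and topic is enough to memorize noise if it enters the model in a different way.

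## 3 Construction

A simple way to memorize is to let $U$ record which pairs communicate and to let $W_{ik}$ record whether node $i$ ever uses topic $k$. A communicating pair is then wrongly assigned every topic that both its nodes use with other partners. There are about $D^2/K$ such topics, so this fails once $D\gg\sqrt K$.

To do better, we place the nodes in numbered groups and let each topic serve only pairs whose numbers have a prescribed sum. A convex function enforces the rule, as in the constructions of Behrend (1946) and Ruzsa and Szemerédi (1978).

**Algorithm 1.** *Input:* $Y$, a number $\Delta\in[1,D]$, and positive integers $q\le D$ and $\kappa\le K$ such that $\rho'=\Delta q/(n\kappa)\le\rho$.

1. Form two disjoint sides, each made of $q$ groups of $\lfloor n/(2q)\rfloor$ nodes. Let $g_i\in[q]$ be the number of the group of node $i$ within its side.
2. Give topics $k\in[\kappa]$ the values $h_k=q+1,\dots,q+\lceil q/2\rceil$ in cyclic order. Call $(ij,k)$ *eligible* if $k\le\kappa$, the nodes are on opposite sides, and $g_i+g_j=h_k$.
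3. Keep each eligible edge of $Y$ independently with probability $\rho'/\rho$, giving a set $Z$. Call $i$ *active* in $k$ if it lies in a cell of $Z$ with topic $k$.
4. Let $Z'$ consist of the cells of $Z$ whose two nodes each lie in at most $100\Delta$ other cells of $Z$. Let $G$ be the graph of pairs occurring in $Z'$.
5. Choose $x_i\in\mathbb R^d$ with $x_i^\top x_j=\exp\{-(g_i+g_j)^2/(2q^2)\}$ for $ij\in G$, and $|x_i^\top x_j|\le e^{-3}$ for all other pairs.

*Output:* $a_i=-\frac12e^{-1/(2q^2)}$, $u_i=x_i/\|x_i\|$ (any unit vector if $x_i=0$), and
$$
W_{ik}=\|x_i\|\exp\{(h_kg_i-h_k^2/4)/q^2\}
$$
if $i$ is active in $k$, with $W_{ik}=0$ otherwise.

Under Assumption 1 below, Step 5 is possible whp once $d\ge C_1\Delta\log n$, for a constant $C_1$; see Lemma S2. If $i$ and $j$ are both active in $k$, then
$$
W_{ik}W_{jk}u_i^\top u_j=x_i^\top x_j\,\exp\left\{\frac{(g_i+g_j)^2-(g_i+g_j-h_k)^2}{2q^2}\right\}.
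$$
For $ij\notin G$ this is at most $e^{-1}$. For $ij\in G$ it exceeds $e^{-1/(2q^2)}$ exactly when $g_i+g_j=h_k$. Hence
$$
H(\theta)=\{(ij,k)\text{ eligible}:\ ij\in G,\ \text{both } i \text{ and } j \text{ are active in }k\}. \tag{2}
$$

With $\kappa=K$ and $\Delta=D/q$, the number of correct predictions is of order $nD/q$. The expected number of false ones is $O(nD^3/(Kq^4))$. These balance at $q\asymp(D^2/K)^{1/3}$, which is the source of the cube root.

## 4 Theoretical Results

**Assumption 1.** *For a fixed $\delta\in(0,1)$, we have $D\ge1$ and $\max\{K,D^2\}\le n^{1-\delta}$.*

This condition says that each topic has polynomially many edges and that the union of the topics is sparse. The average degree $D/K$ within a topic may tend to zero. Define
$$
\Phi(L)=\min\left\{L,\ nD,\ (LnD/K)^{1/2}+(Ln^3KD)^{1/4}\right\}.
$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Whp, $M_d(L)\precsim\Phi(L)$ simultaneously for all $d\ge1$ and $L\ge1$.*

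*(b) For any given $d\ge2$ and $L\ge n$, whp $\min\{\Phi(L),\,n+nd/\log n\}\precsim M_d(L)$.*

Thus $M_d(L)\asymp\Phi(L)$ for $L\ge n$ as soon as $d\ge D\log n$, and further dimensions change only constants. In terms of precision $\gamma$ and recall $r$, part (a) reads
$$
\gamma\precsim\frac1{Kr}+\frac{K}{D^2r^3}.
$$
The first term is achieved by ignoring most topics, and the second by the groups in Algorithm 1.

The next theorem treats limited dimension.

**Theorem 2.** *Suppose Assumption 1 holds and $D\le K$. Fix $\epsilon\in(0,1)$. Whp, simultaneously for all $d\ge1$ and $L\ge1$,*
$$
M_d(L)\precsim nd+n^{\epsilon}(Ln^2KD^2)^{1/4}.
$$
*If the positions are required to be binary, $nd$ can be replaced by $n+nd/\log n$.*

Apart from $n^\epsilon$, the second term is smaller than the corresponding term of $\Phi$ by the factor $(D/n)^{1/4}$. Both upper bounds are uniform in $\theta$ and monotone in $Y$. They therefore persist for independent cells with unequal probabilities at most $\rho$. They also bound the number of noise edges captured by any fit to $Y\cup Y_0$, for an arbitrary signal network $Y_0$.

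The difficulty in both proofs is to avoid paying for $nK$ real parameters. For Theorem 1, we show that an assignment of topics to pairs produced by the preferences is determined by its node–topic counts. Random deletion of topics then handles false predictions. For Theorem 2, we use the fact that the preferences cancel around a four-cycle. This imposes constraints that depend only on $(a,U)$ and hold in every topic. They confine $H(\theta)$ to one of a small number of sparse sets.

For fixed $\gamma\in(0,1]$, let $N_d(\gamma)$ be the largest value of $|H(\theta)\cap Y|$ among fits with precision at least $\gamma$.

**Corollary 1 (Cube-root law).** *Suppose Assumption 1 holds, $D\le K$ and $d\ge2$. Whp,*
$$
n\min\{D,(KD)^{1/3},1+d/\log n\}\ \precsim\ N_d(\gamma)\ \precsim\ n\min\{D,(KD)^{1/3}\}.
$$
*If in addition $KD^2\le n^{1-\delta}$, then whp also $N_d(\gamma)\precsim nd$.*

**Corollary 2 (Memorization threshold).** *Suppose Assumption 1 holds and $D\le K$. Let $Q$ be the maximum over $\theta$ of the smaller of precision and recall.*

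*(a) If $D=o(\min\{\sqrt K,d/\log n\})$, then $Q\to1$ in probability, even with binary positions.*

*(b) If $\min\{\sqrt K,d\}=o(D)$, then $Q\to0$ in probability. With binary positions it suffices that $\min\{\sqrt K,1+d/\log n\}=o(D)$.*

Finally, let $P_c$ be the probability that (1) assigns to cell $c$ under the logistic link. With one observation per cell, the loss of Zhang et al. (2024) is
$$
\ell(\theta)=-\sum_{c\in Y}\log P_c-\sum_{c\notin Y}\log(1-P_c).
$$

**Corollary 3 (Minimum loss).** *Suppose Assumption 1 holds, and let $\lambda=\max\{1,\min(K,D^2/K)\}$. Then*
$$
\inf_{d,\theta}\ell(\theta)=|Y|\{\log\lambda+O_p(1)\}.
$$

For $\sqrt K\ll D\le K$, the training loss per edge thus diverges in every dimension, although there are more preferences than edges.

## 5 Discussion

Sharing directions across topics restricts the PLSM much more than its parameter count suggests. This protects it against fitting diffuse noise. It also limits what the model can express. The layer-specific bilinear forms of Zhang, Xue and Zhu (2020) can represent any multi-layer network when $d=n$, whereas the PLSM cannot.

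Several questions remain. For real positions, our bounds differ by a factor $\log n$ in their dependence on $d$. We do not claim that the remainder in Theorem 2 is optimal, and we have not located a sharp constant at $D\asymp\sqrt K$. The results are asymptotic, so they give no numerical verdict on a network as small as Enron. The lower bounds show that memorizing parameters exist, and leave open whether projected gradient descent finds them.

## Supplementary Material

### S1 Preliminaries and proof of Proposition 1

Put $b=\lceil3/\delta\rceil$. Let $\mathcal E$ be the event that all of the following hold:

- $nD/3\le|Y|\le nD$;
- no pair carries more than three topics in $Y$;
- no two nodes have more than $b$ common neighbors in the union of the layers.

Under Assumption 1, $\mathcal E$ holds whp. The first condition follows from Chebyshev's inequality. The other two fail with probability at most $n^2(D/n)^4+n^2(D^2/n)^b\le n^{-2\delta}+n^{-1}$.

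We use a standard concentration argument. Let $X=\max_{H\in\mathcal H}|H\cap Y|$ for a deterministic family $\mathcal H$, and let $X_c$ be its value when cell $c$ is removed from $Y$. Then $X-X_c\in\{0,1\}$ and $\sum_c(X-X_c)\le X$. The Efron–Stein inequality gives $\operatorname{Var}X\le\sum_cE(X-X_c)^2\le EX$. Therefore
$$
\operatorname{pr}(X<EX/2)\le4/EX. \tag{S1}
$$

**Proof of Proposition 1.** For (a), give the two nodes of each matched pair a common direction, with different directions for different pairs. Choose $\tau\in(0,1)$ above all inner products between different directions, and set $a_i=-\tau/2$. Put $W_{ik}=W_{jk}=1$ for each desired cell $(ij,k)$, and set all other preferences to zero.

For (b), in each topic give a common angle to the two nodes of every isolated edge, and make all other angles distinct. With $a_i$ slightly above $-1/2$, exactly the isolated edges are predicted. An edge meets another edge of its topic with probability at most $2D/K=o(1)$. Markov's inequality finishes the proof. ∎

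### S2 Proof of Theorem 1(a)

Let $E_0$ be a set of pairs and $S\subset[K]$. A labeling $\chi:E_0\to S$ is *additive* if there are real numbers $z_{ik}$ such that
$$
z_{i,\chi(ij)}+z_{j,\chi(ij)}>z_{il}+z_{jl}\qquad\text{for all } ij\in E_0,\ l\in S\setminus\{\chi(ij)\}.
$$
It *lies in $Y$* if $(ij,\chi(ij))\in Y$ for all $ij\in E_0$. Put $m=n^2\rho=nD/K\ge1$ and
$$
t_s=\lceil100\{m+(mn^2s^2)^{1/3}\}\rceil.
$$

**Lemma S1.** *Whp, for every nonempty $S\subset[K]$, every additive labeling into $S$ that lies in $Y$ has fewer than $t_{|S|}$ pairs.*

*Proof.* Let $n_{ik}$ be the number of pairs at node $i$ with label $k$. Then
$$
\sum_{ij\in E_0}(z_{i,\chi(ij)}+z_{j,\chi(ij)})=\sum_{i,k}n_{ik}z_{ik}.
$$
An additive labeling is the unique maximizer of the left side for its own $z$. Hence no other labeling of $E_0$ has the same counts. This is the familiar property of extreme points of a polytope of sufficient statistics; compare Rinaldo et al. (2013).

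Fix $S$ of size $s$ and put $t=t_s$. There are at most $\{en^2/(2t)\}^t$ sets of $t$ pairs. The counts sum to $2t$, so they take at most $\binom{ns+2t}{2t}\le\{e(1+ns/(2t))\}^{2t}$ values. The expected number of additive labelings with $t$ pairs lying in $Y$ is therefore at most
$$
\left\{\frac{e^3m}{2t}\Big(1+\frac{ns}{2t}\Big)^2\right\}^t
\le\left\{e^3\Big(\frac mt+\frac{mn^2s^2}{4t^3}\Big)\right\}^t\le e^{-t}.
$$
A larger additive labeling restricts to one with $t$ pairs. Since $s\le K\le n$, we have $t_s\ge n^{1/3}s$, and so $\sum_{s\ge1}K^se^{-t_s}\to0$. ∎

Work on $\mathcal E$ and on the event of the lemma. Let $H=H(\theta)$ satisfy $|H|\le L$ and $N=|H\cap Y|\ge1$. Write $H_e$ for the set of topics predicted on pair $e$.

At least $N/3$ pairs carry a cell of $H\cap Y$, and at most $N/6$ pairs have $|H_e|>6L/N$. We can thus select at least $N/6$ pairs $e$ with $|H_e|\le6L/N$, each with a topic $\chi(e)$ such that $(e,\chi(e))\in H\cap Y$.

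Let $S$ contain each topic independently with probability $p=N/(12L)$. A selected pair *survives* if $H_e\cap S=\{\chi(e)\}$. This has probability at least $p(1-p|H_e|)\ge p/2$. For a surviving pair $ij$ with label $k$, and any $l\in S\setminus\{k\}$, we have $\Lambda_{ij}^{(k)}>0\ge\Lambda_{ij}^{(l)}$. Hence
$$
u_i^\top u_j\,(W_{ik}W_{jk}-W_{il}W_{jl})>0.
$$
These strict inequalities persist when a small $\eta>0$ is added to every preference. So $\chi$ is additive on the survivors with $u_i^\top u_j\ge0$, using $z_{ik}=\log(W_{ik}+\eta)$. It is additive on the remaining survivors using $-z_{ik}$.

By the lemma there are at most $2t_{|S|}$ survivors. Averaging over $S$ and applying Jensen's inequality gives
$$
Np\precsim m+(mn^2p^2K^2)^{1/3}.
$$
Substituting for $p$, either $N^2\precsim Lm$ or $N^4\precsim Lmn^2K^2=Ln^3KD$. Together with $N\le\min\{L,nD\}$, this proves the claim. ∎

### S3 Proof of Theorem 1(b)

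The next lemma uses minimum-norm interpolation, a device from sparse recovery (Fuchs, 2004).

**Lemma S2.** *Let $G$ be a bipartite graph on at most $n$ nodes, with degrees at most $\Delta\ge1$ and at most $b$ common neighbors for any two nodes. Let $\omega_{ij}\in[0,1]$ for $ij\in G$. There is a constant $C$, depending only on $b$, such that if $d\ge C\Delta\log n$, some vectors $x_i\in\mathbb R^d$ satisfy $x_i^\top x_j=\omega_{ij}$ on $G$ and $|x_i^\top x_j|\le e^{-3}$ on all other pairs.*

*Proof.* Put $\sigma=8e^3b\sqrt\Delta$. On the right side take independent $x_j\sim N(0,\sigma I_d/d)$. For $i$ on the left side, let $x_i$ be the minimum-norm solution of the equations $x_i^\top x_j=\omega_{ij}$, $ij\in G$.

The singular values of a $d\times s$ matrix with independent $N(0,1/d)$ entries, $s\le d$, lie within $\sqrt{s/d}+t$ of one except with probability $2e^{-dt^2/2}$ (Davidson and Szarek, 2001). For large $C$, the following therefore hold with probability at least $3/4$. Every right vector has squared norm at most $4\sigma$. For every left node, the matrix of its neighbors' vectors has smallest singular value at least $\sqrt\sigma/2$.

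On this event, the projection of a left vector $x_i$ onto the span of any $s$ of its neighbors has squared norm at most $4s/\sigma$. In particular, $\|x_i\|^2\le4\Delta/\sigma\le4\sigma$.

Consider distinct nonadjacent nodes $i,j$. Let $J$ be their set of common neighbors if both are on the left, and let $J$ be empty otherwise. Condition on the vectors indexed by $J$. The components of $x_i$ and $x_j$ orthogonal to those vectors are then independent. They are also rotation invariant in a space of dimension at least $d/2$, because minimum-norm solutions commute with orthogonal maps.

A coordinate of a uniform unit vector in $\mathbb R^s$ exceeds $t$ in absolute value with probability at most $2e^{-st^2/2}$. So, except with probability $2n^{-4}$, the inner product of these components is at most $4\sqrt{\log n/d}$ times the product of their norms in absolute value. With positive probability, all nonadjacent pairs therefore satisfy
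$$
|x_i^\top x_j|\le4b/\sigma+16\sigma\sqrt{\log n/d}\le e^{-3}.\qquad∎
$$

**Analysis of Algorithm 1.** The graph $G$ has degrees at most $101\Delta$. Hence Step 5 succeeds on $\mathcal E$ when $d\ge C_1\Delta\log n$.

Let $Z^+$ consist of the eligible cells whose pair occurs in $Z$ and whose two nodes are active in the cell's topic. By (2), $Z'\subset H(\theta)\subset Z^+$. We claim that
$$
\frac{n\Delta}{32}\le E|Z|\le\frac{n\Delta}4,\qquad
E|Z\setminus Z'|\le\frac{E|Z|}{100},\qquad
E|Z^+\setminus Z|\le E|Z|\min\Big\{\kappa-1,\frac{\Delta^2}{2\kappa q}\Big\}. \tag{S2}
$$

Each topic in $[\kappa]$ has between $q/2$ and $q$ eligible pairs of groups, and each group has between $n/(4q)$ and $n/(2q)$ nodes. This gives the first claim.

A node lies in at most $\Delta/(2\kappa)$ cells of $Z$ per topic in expectation, and in at most $\Delta/2$ overall. Markov's inequality gives the second claim.

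A cell $(ij,l)\in Z^+\setminus Z$ requires some $(ij,k)\in Z$ with $k\ne l$ and $h_k=h_l$. Given $k$, there are at most $\min\{\kappa-1,2\kappa/q\}$ choices of $l$. It also requires two further cells of topic $l$, one at $i$ and one at $j$. These are independent of $(ij,k)$ and of each other, and both exist with probability at most $\{\Delta/(2\kappa)\}^2$. This gives the third claim.

**Choice of inputs.** We first show that $n\precsim EM_d(L)$. Thin $Y$ to cell probability $1/(nK)$. A retained cell shares no node with another retained cell with probability at least $(1-1/(nK))^{2nK}\ge1/16$. These cells form a matching of expected size at least $(n-1)/32$, and Proposition 1(a) applies because $L\ge n$.

Now put $L'=L/50$ and $\Delta=\min\{\Phi(L')/n,\ d/(C_1\log n)\}$. Note that $\Phi(L')\ge\Phi(L)/50$. By (S1), it remains to show $n\Delta\precsim EM_d(L)$, and we may assume $\Delta\ge1$. We have $\Delta\le D$ and $n\Delta\le L'$, and at least one of two cases holds.

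- If $n\Delta^2\le4L'D/K$, take $q=1$ and $\kappa=\lceil K\Delta/D\rceil$. Then (S2) gives $E|Z^+\setminus Z|\le n\Delta^2K/(4D)\le L'$.
- If $n\Delta^4\le16L'KD$, take $\kappa=K$ and $q=\lfloor D/\Delta\rfloor\ge D/(2\Delta)$. Then (S2) gives $E|Z^+\setminus Z|\le n\Delta^4/(4KD)\le4L'$.

In both cases $\rho'\le\rho$ and $E|Z^+|\le L/10$. The events
$$
|Z^+|>L,\qquad |Z\setminus Z'|>E|Z|/4,\qquad |Z|<E|Z|/2
$$
have probabilities at most $0.1$, $0.04$ and $o(1)$. Hence, for large $n$, $M_d(L)\ge|Z'|\ge n\Delta/128$ with probability at least $0.8$. ∎

### S4 Proof of Theorem 2

Write pairs as $(i,j)$ with $i<j$. A *rectangle* in a set $\Omega$ of pairs is a subset $\{i,i'\}\times\{j,j'\}\subset\Omega$ with $i\ne i'$ and $j\ne j'$. Its two *diagonals* are its two couples of opposite corners.

A *conflict graph* $\Gamma$ has vertex set $\Omega$. Its edges are diagonals of rectangles, and they include at least one diagonal of every rectangle. A set $A\subset\Omega$ *respects* $\Gamma$ if, whenever it contains a diagonal that is an edge of $\Gamma$, it contains a third corner of that rectangle.

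The following proof adapts the greedy procedure of Kleitman and Winston (1982). Cibulka (2013) used related four-cycle counting for families of permutations.

**Lemma S3.** *Let $\Gamma$ be a conflict graph on $\Omega$, and let $2n^{-1/3}\le\alpha\le1$. There is a family of at most $n^{4/\alpha^2}$ sets $F\subset\Omega$, each of size at most $\alpha n^2$, with the following property. For every $A$ respecting $\Gamma$, there are a member $F$ and a set $B$ of at most $6\sqrt{|A|}/\alpha$ nodes such that every pair in $A\setminus F$ meets $B$.*

*Proof.* Let $F\subset\Omega$ have size $\beta n^2$ with $\beta\ge\alpha$, and view it as a zero–one matrix. Then
$$
\operatorname{tr}\{(FF^\top)^2\}\ge\|F\|_{op}^4\ge(\beta n)^4.
$$
The trace counts quadruples $(i,i',j,j')$ with all four corners in $F$. At most $2\beta n^3\le(\beta n)^4/4$ of them have $i=i'$ or $j=j'$. Thus $F$ contains at least $\beta^4n^4/8$ rectangles. Different rectangles have different diagonals, so the induced graph $\Gamma[F]$ has a vertex of degree at least $\beta^3n^2/4$.

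Let $B_0$ be the set of nodes lying in more than $\alpha\sqrt{|A|}$ pairs of $A$, so that $|B_0|\le2\sqrt{|A|}/\alpha$. Let $A'$ consist of the pairs of $A$ that avoid $B_0$.

Start with $F=\Omega$ and $T=\emptyset$. While $|F|>\alpha n^2$, take a vertex $e$ of maximum degree in $\Gamma[F]$, breaking ties in a fixed order. If $e\notin A'$, delete $e$ from $F$. If $e\in A'$, add $e$ to $T$ and delete $e$ and its neighbors from $F$.

Each addition to $T$ multiplies $\beta=|F|/n^2$ by at most $1-\beta^2/4$, and so raises $\beta^{-2}$ by at least $1/2$. Therefore $|T|\le2/\alpha^2$. The run can be reconstructed from $T$, so at most $n^{4/\alpha^2}$ final sets $F$ occur.

Let $B$ consist of $B_0$ and all neighbors, in the graph $A$, of nodes occurring in $T$. Then
$$
|B|\le|B_0|+2|T|\alpha\sqrt{|A|}\le6\sqrt{|A|}/\alpha.
$$
Pairs in $T$ or in $A\setminus A'$ meet $B$. Any other $(i',j')\in A\setminus F$ is adjacent in $\Gamma$ to some $(i,j)\in T$. Then $(i,j')\in A$ or $(i',j)\in A$, so $j'\in B$ or $i'\in B$. ∎

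**Step 1: constraints shared by all topics.** Put $s_{ij}=u_i^\top u_j$ and $c_{ij}=-a_i-a_j$, and define
$$
\Omega_+=\{s_{ij}>0,\ c_{ij}\ge0\},\qquad
\Omega_-=\{s_{ij}<0,\ c_{ij}<0\},\qquad
\Omega_0=\{s_{ij}\ge0,\ c_{ij}<0\}.
$$
Pairs in $\Omega_0$ are predicted in every topic. Pairs outside the three sets are never predicted. On $\Omega_\pm$ let $R_{ij}=c_{ij}/s_{ij}\ge0$. A pair in $\Omega_+$ is predicted in topic $k$ exactly when $W_{ik}W_{jk}>R_{ij}$, and a pair in $\Omega_-$ exactly when $W_{ik}W_{jk}<R_{ij}$.

In each rectangle of $\Omega_+$, join $(i,j)$ and $(i',j')$ if $R_{ij}R_{i'j'}\ge R_{ij'}R_{i'j}$. Do the same in $\Omega_-$ with the inequality reversed. This defines conflict graphs $\Gamma_\pm$.

The set $A_{k,\pm}$ of pairs in $\Omega_\pm$ predicted in topic $k$ respects $\Gamma_\pm$. Indeed, a violation in $\Omega_+$ would give
$$
R_{ij}R_{i'j'}<W_{ik}W_{jk}W_{i'k}W_{j'k}\le R_{ij'}R_{i'j},
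$$
a contradiction. The argument for $\Omega_-$ has the inequalities reversed.

**Step 2: counting the constraints.** The tuple $(\Omega_0,\Omega_\pm,\Gamma_\pm)$ is determined by the signs of $s_{ij}$, $c_{ij}$ and
$$
c_{ij}c_{i'j'}s_{ij'}s_{i'j}-c_{ij'}c_{i'j}s_{ij}s_{i'j'}.
$$
These are at most $n^4$ polynomials of degree at most six in $n(d+1)$ variables. For $J\ge v\ge2$, any $J$ polynomials of degree at most six in $v$ variables have at most $(300J/v)^v$ sign patterns, zeros included (Warren's bound in the form of Matoušek, 2002, Theorem 6.2.1).

The theorem is trivial for $d\ge n^2$, so assume $d<n^2$ and take $J=n^4$. There are then at most $n^{Cnd}$ tuples. For binary positions, fix $U$ and vary only $a$, which gives at most $2^{nd}n^{Cn}$ tuples.

**Step 3: a union bound.** Fix $d$ and an integer $L\le n^3$, and put $\Psi=(Ln^2KD^2)^{1/4}$. On $\mathcal E$ the claim is trivial if $\Psi\ge L$ or $\Psi\ge nD/2$. Otherwise set $\alpha=2\Psi/(nD)<1$. Direct calculation, using $D\le K$, gives
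$$
\frac{\sqrt{KL}}\alpha=\frac\Psi2,\qquad
\frac K{\alpha^2}=\frac{\Psi^2}{4L}\le\frac\Psi4,\qquad
\alpha^3\ge\frac{8K}{nD}\ge\frac8n,\qquad
\rho L\le\Psi.
$$

Suppose $|H(\theta)|\le L$. Apply Lemma S3 to the $2K$ sets $A_{k,\pm}$, obtaining $F_{k,\pm}$ and $B_{k,\pm}$. By the Cauchy–Schwarz inequality,
$$
\sum_{k,\pm}|B_{k,\pm}|\le6\sqrt{2KL}/\alpha\le5\Psi.
$$
Let $\mathcal F$ contain $(ij,k)$ if the pair lies in $\Omega_0\cup F_{k,+}\cup F_{k,-}$ or meets $B_{k,+}\cup B_{k,-}$. Then $H(\theta)\subset\mathcal F$. Since $K|\Omega_0|\le L$,
$$
\rho|\mathcal F|\le\rho(L+2K\alpha n^2+5n\Psi)\le10\Psi.
$$

The sets $\mathcal F$ that arise in this way do not depend on $Y$. Their number is at most
$$
n^{Cnd}\,n^{8K/\alpha^2}\,(nK+1)^{5\Psi}\le n^{Cnd+12\Psi}.
$$
For each of them, Markov's inequality applied to $n^{\epsilon|\mathcal F\cap Y|}$ gives
$$
\operatorname{pr}(|\mathcal F\cap Y|\ge t)\le n^{-\epsilon t}\exp(10n^\epsilon\Psi).
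$$
Take $t=C'\epsilon^{-1}(nd+n^\epsilon\Psi)$ with $C'$ large. The total failure probability is then at most $n^{-n}$, which allows a further union bound over $d$ and $L$. For binary positions, use the second count from Step 2. ∎

### S5 Proofs of the corollaries

**Proof of Corollary 1.** A fit with $N$ correct predictions and precision at least $\gamma$ has $|H|\le N/\gamma$. Substitute this into Theorems 1(a) and 2, and use $nD/K\le n$. We obtain
$$
N\precsim n\min\{D,(KD)^{1/3}\},\qquad
N\precsim nd+n^{4\epsilon/3}(n^2KD^2)^{1/3}. \tag{S3}
$$
Taking $\epsilon=\delta/4$ proves both upper bounds.

For the lower bound, let $\mathcal H$ be the family of sets all of whose subsets have the form $H(\theta)$ in dimension $d$. Then $N_d(\gamma)\ge X=\max_{H\in\mathcal H}|H\cap Y|$. The matching in Section S3 belongs to $\mathcal H$, so $n\precsim EX$.

Put $\Delta=\min\{D,(KD/100)^{1/3},d/(C_1\log n)\}$, and suppose $\Delta\ge1$. Run Algorithm 1 with $\kappa=K$ and $q=\lfloor D/\Delta\rfloor$. By (S2),
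$$
E|Z^+\setminus Z|\le E|Z|\,\Delta^3/(KD)\le E|Z|/100.
$$
Delete from $G$ every pair that carries more than one cell of $Z^+$. Cells of $Z$ that share their pair with another cell of $Z$ have expected number at most $K\rho E|Z|=o(E|Z|)$. So Step 4 and this deletion together remove at most $(0.02+o(1))E|Z|$ cells of $Z$ in expectation.

As before, with probability at least $0.8$, the event $\mathcal E$ holds and at least $n\Delta/128$ cells remain. Lemma S2 and (2) apply to every subgraph of the reduced $G$, so the remaining cells form a member of $\mathcal H$. Thus $n\max\{1,\Delta\}\precsim EX$, and (S1) completes the proof. ∎

**Proof of Corollary 2.** For (b), divide (S3) by $nD$ and take $\epsilon=\delta/8$. At every fixed precision, the recall is whp at most a constant times
$$
\min\{(K/D^2)^{1/3},\ d/D+o(1)\}.
$$
For binary positions, $d$ is replaced by $1+d/\log n$.

For (a), let $Y^+$ consist of the cells $(ij,k)$ whose pair occurs in $Y$ and whose two nodes both have an edge in topic $k$. The counting used for (S2) gives
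$$
E|Y^+\setminus Y|\le E|Y|\min\{K,D^2/K\}. \tag{S4}
$$

Put $\Delta=d/(C\log n)$ for a large constant $C$, so that $\Delta/D\to\infty$. Let $G$ consist of the pairs occurring in $Y$ whose nodes each lie in at most $\Delta$ edges. The expected number of edges discarded is at most $2D\,E|Y|/(\Delta-1)=o(E|Y|)$.

With $e_i$ the coordinate vectors, take $x_i=e_i+\Delta^{-1/2}\sum_{j:ij\in G}e_j$. Pad each $x_i$ in a private coordinate to have squared norm 2. On $\mathcal E$ and for large $n$, the cosine between $x_i$ and $x_j$ is at least $\Delta^{-1/2}$ on $G$, and at most $b/(2\Delta)\le\Delta^{-1/2}/2$ elsewhere.

Now use random hyperplane rounding (Goemans and Williamson, 1995). Let $\sqrt d\,u_i$ list the signs of the inner products of $x_i$ with $d$ independent standard Gaussian vectors. Then $Eu_i^\top u_j$ is $2/\pi$ times the arcsine of the cosine. The means on and off $G$ are thus separated by at least $1/(\pi\sqrt\Delta)$. By Hoeffding's inequality and a union bound, there are binary positions and a $\tau>0$ such that $u_i^\top u_j>\tau$ exactly on $G$.

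Set $a_i=-\tau/2$, and let $W_{ik}$ indicate whether $i$ has an edge in topic $k$. Then $H(\theta)$ contains every retained edge and is contained in $Y^+$. Since $D^2/K\to0$, the claim follows from (S4) and Markov's inequality. ∎

**Proof of Corollary 3.** For the upper bound, take $d=n$ and $UU^\top=I+A/n$, where $A$ is the adjacency matrix of the union of the layers. This matrix is positive semidefinite by diagonal dominance. Put $W_{ik}=w$ if $i$ has an edge in topic $k$, and $W_{ik}=0$ otherwise.

Let $a_i=a\to-\infty$, choosing $w$ so that $2a+w^2/n$ equals the log odds of $1/(2\lambda)$. The fitted probabilities equal $1/(2\lambda)$ on $Y^+$ and tend to zero elsewhere. The limiting loss is at most
$$
|Y|\log(2\lambda)+|Y^+\setminus Y|/\lambda,
$$
and (S4) gives the upper bound.

For the lower bound, work on $\mathcal E$ and on the event of Theorem 1(a). Combining that theorem with the trivial bound $\min\{1,|H|/|Y|\}$ on recall shows that every $H(\theta)$ has recall at most $C\{|H|/(\lambda|Y|)\}^{1/4}$.

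Fix $\theta$ and put $s=\sum_cP_c/|Y|$. For $v\ge1$, the set $\{c:P_c>vs/\lambda\}$ has at most $\lambda|Y|/v$ cells. It is empty or equals $H(\theta')$ after a shift of $a$. It therefore contains at most a fraction $Cv^{-1/4}$ of $Y$, and
$$
\frac1{|Y|}\sum_{c\in Y}\log\frac{\lambda P_c}{s}\le\int_1^\infty Cv^{-5/4}\,dv=4C.
$$
Also, $-\sum_{c\notin Y}\log(1-P_c)\ge(s-1)|Y|$. Hence
$$
\ell(\theta)/|Y|\ge\log\lambda-4C+(s-1-\log s)\ge\log\lambda-4C.\qquad∎
$$
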